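# Turing-Complete Learning on an Open Set of Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no-regret learning is Turing complete on an open set of symmetric eight-player games. For every two-counter machine we construct a game with bounded payoffs such that learning simulates the machine in *every* symmetric game within distance $r$ of it. The radius $r>0$ is an absolute constant. Play converges to a strict Nash equilibrium if the machine halts, and otherwise even its time average fails to converge. The result covers discrete-time multiplicative weights, follow-the-regularized-leader, fictitious play and EXP3. Our main technique stores integers in the score differences between nearly identical players. A payoff perturbation changes the factor by which these differences grow, but symmetry gives every pair the same factor, so the stored integers survive. As a consequence, convergence remains undecidable under the promise that no symmetric payoff perturbation of size $r$ changes the answer.

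## 1 Introduction

We study whether the unpredictability of learning in games survives a perturbation of the payoffs. We prove that it does: there is an open ball of symmetric games in each of which standard learning algorithms simulate a universal computer.

Andrade, Frongillo and Piliouras (2023) show that continuous-time replicator dynamics is Turing complete, and leave discrete-time multiplicative weights open. Hirota (2026) obtains noncomputable basin probabilities for replicator dynamics. Both results concern exactly specified games. They leave room for the view that undecidability is an accident of fine tuning, which a small change in the payoffs would remove. Moore (1998) conjectures such fragility for finite-dimensional dynamics in general: universal computation should be neither stable under perturbation nor generic.

Learning dynamics look especially fragile. A payoff error of size $r$ shifts cumulative payoffs by about $rk$ after $k$ rounds. This is a constant fraction of their range, so only a bounded number of their digits appear usable as memory.

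We overcome this with *twin registers*. Two players in a symmetric game receive identical payoff vectors while they take the same action, whatever the payoffs are. Their score difference therefore does not drift. When we lead the two around a fixed loop of actions, this difference grows by a factor $\lambda$. The perturbation changes $\lambda$, but every pair that runs the loop gets the same $\lambda$. The ratio between the differences of two pairs is then close to an integer power of $\lambda$, and the exponent serves as a counter.

**Contributions.**

- **Turing Completeness on an Open Set.** Every two-counter machine is simulated throughout a ball of symmetric eight-player games. The radius does not depend on the machine or on its running time (Theorem 3.1). The center of the ball is a round-robin tournament of one matrix game, so we also obtain an open set of matrices.
- **One Construction for the Standard Algorithms.** We only require that players favor actions with high cumulative payoff. They may use different algorithms, sample their actions, or receive bandit feedback (Proposition 4.1).
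- **Undecidability under a Robustness Promise.** No algorithm predicts convergence, even when all symmetric games within distance $r$ are promised to give the same answer. Moreover, a Gaussian random matrix game of a suitable fixed size is Turing complete with positive probability (Corollaries 4.1 and 4.2).

To our knowledge, no earlier universality result for learning in games holds on a set of games of positive measure.

**Roadmap of Theoretical Results.** Lemma 3.1 replaces softmax play by hard selection. Lemmas 3.2 and 3.3 develop twin registers and the machine that uses them. Lemmas 3.4 and 3.5 implement one machine step, first in a base game and then in all nearby games. Theorem 3.1 iterates this step.

**Related Work.** Appendix A discusses earlier results and the ideas that we borrow.

## 2 Preliminaries

**Notation.** For vectors and games, $\|\cdot\|$ is the maximum norm. For linear maps it is the induced operator norm. Superscripts index players. We write $k$ for rounds and $t$ for rescaled continuous time.

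**Definition 2.1 (Symmetric Game).** Eight players share a finite action set. A player who takes action $a$ receives $G(a\mid b_1,\dots,b_7)$, which does not depend on the order of the other players' actions $b_1,\dots,b_7$. We extend $G$ multilinearly to mixed strategies. A matrix $A$ defines the round-robin game
$$G_A(a\mid b_1,\dots,b_7)=\sum_{j=1}^7A(a,b_j).$$

In round $k\ge0$, player $i$ uses a strategy $x^i_k$, and its *score* vector is updated by
$$U^i_{k+1}=U^i_k+G(\,\cdot\mid x^{-i}_k).$$
If a player samples an action, then $x_k^i$ denotes the sampled action. The *gap* of an action is the player's largest score minus the score of that action. An action *leads by* $d$ if all other actions have gap at least $d$. Multiplicative weights is the rule $x^i_k=\mathrm{Softmax}(\eta_kU^i_k)$, for which $U_0^i$ encodes the initial weights.

**Definition 2.2 (Greedy Play).** Let
$$\phi_k=\sum_{i=1}^8\big(\max_aU^i_k(a)-\langle x^i_k,U^i_k\rangle\big).$$
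For $\alpha\in(0,1)$ and an integer $s\ge1$, a play is *$(\alpha,s)$-greedy* if $\sum_{l<k}\phi_l\le(k+s)^{2-\alpha}$ for all $k$.

**Counter Machines.** A two-counter machine has a finite program and two nonnegative integer counters. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. We use two facts from Minsky (1967). First, halting from $(0,0)$ is undecidable. Second, there is a *universal* machine: the halting problem reduces to whether it halts from $(w,0)$ for a given $w$.

## 3 Main Theory

We first pass to a continuous-time model with hard selection. We then describe the memory, build the game, and state the simulation theorem.

### 3.1 Softmax Play as Hard Selection

A *continuous play* consists of measurable strategies $x^i(t)$, $t\ge1$, and scores
$$U^i(t)=U^i(1)+\int_1^tG(\,\cdot\mid x^{-i}(t'))\,dt'.$$
It has *tolerance* $\nu(t)$ if each $x^i(t)$ is supported on actions of gap at most $\nu(t)$. Dividing time, scores and tolerance by the same number preserves these properties.

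Hu et al. (2025) analyze softmax as a selector: up to a small error, it returns the top entry or a convex combination of two nearly tied entries. We need a cumulative form of this estimate.

**Lemma 3.1 (From Soft to Hard Selection).** Let $\|G\|\le700$ and $\beta=\alpha/2$. Consider an $(\alpha,s)$-greedy play with $\|U_0-su\|\le s^{1-\alpha}$. There is a continuous play from the scores $u$ with tolerance
$$\nu(t)=\epsilon\,t^{1-\beta},\qquad \epsilon=O(s^{-\beta}).$$
For $k=\lfloor s(t-1)\rfloor$, its scores at time $t$ are within $\nu(t)$ of $U_k/s$. The difference between the time averages of the two plays tends to zero.

The proof is in Appendix B.1.

### 3.2 Twin Registers

The next lemma describes two players who make the same switch at different times.

**Lemma 3.2 (Twin Move).** Consider a continuous play with $\|G\|\le700$ and constant tolerance $\nu$ on $[\theta,\theta']$. Suppose six players keep fixed pure actions, while players 1 and 2, the *twins*, use only the actions $g$ and $h$.

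Let $F_g$ and $F_h$ be the payoff vectors of a twin when the other twin plays $g$ and $h$, respectively. Assume that
$$v_g=F_g(h)-F_g(g)\quad\text{and}\quad v_h=F_h(h)-F_h(g)$$
lie in $[\rho,3]$, where $\rho>0$. Put $D^i=U^i(h)-U^i(g)$, assume $D^*=\max_{i\in\{1,2\}}D^i(\theta)<-\nu$, and define
$$\sigma_i=\theta-\frac{D^*}{v_g}+\frac{D^*-D^i(\theta)}{v_h}.\tag{3.1}$$
Then, within the interval, twin $i$ plays $g$ before $\sigma_i-C_\rho\nu$ and $h$ after $\sigma_i+C_\rho\nu$. If $\theta'\ge\max_i\sigma_i+C_\rho\nu$, the vector $U^1-U^2$ changes by
$$\frac{D^1(\theta)-D^2(\theta)}{v_h}\,(F_g-F_h)+O_\rho(\nu).\tag{3.2}$$

The proof is in Appendix B.2.

**Remark 3.1 (Why Payoff Errors Do Not Accumulate).** The main term of (3.2) is linear in $U^1-U^2$. Its coefficients depend on the actions of the other six players, but not on their scores or identities. The error comes from the tolerance alone.

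Twin registers implement the following model of computation.

**Definition 3.1 (Queue Machine).** A queue machine has a finite state $q$ and three integer registers $p_0,p_1,p_2$ arranged in a queue. In each step it increments the front register and receives a bit $\tau$. Here $\tau=1$ if the step increases $\max_jp_j$, in which case we call the step a *record*. Depending on $(q,\tau)$, the machine halts, or it enters a state $q^+$ and either *keeps* the register in front or *sends* it to the back.

**Lemma 3.3 (Queue Machines Simulate Counter Machines).** From a two-counter machine $\mathcal M$ and a rational $\beta>0$ one can compute a queue machine with the following properties. Start it with $(p_0,p_1,p_2)=(0,-w,0)$, queued in this order.

1. It halts if and only if $\mathcal M$ halts from $(w,0)$.
2. Any 14 consecutive steps contain a record and increment every register.
3. At all times, $P=\max_jp_j$ satisfies $P-\min_jp_j\le w+4+\beta P/2$.

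The proof is in Appendix B.3.

### 3.3 One Machine Step as a Loop of Better Replies

Fix a queue machine. Let $K$ be a sufficiently large absolute integer, and set
$$\mu=K^{250},\qquad\omega=K^{-9},\qquad L=4000K^{17}\mu,\qquad\kappa=K^{-11}L^{-14}.$$

**Actions.** Each action belongs to one of three roles: *controller I*, *controller II* or *cell*. One player takes each controller role. The other six are cells, grouped into pairs $j=0,1,2$. The cell actions are four *spots* $0,1,2,3$, and we call spot $0$ *home*.

The controller actions form a directed graph. It contains the path
$$a_*\to b_*\to a_0\to b_0\to a_1\to b_1\to a_2\to b_2\to a_3\to b_3,$$
where the $a$'s belong to I and the $b$'s to II. For each $(q,\tau)$ it also contains a private path
$$b_3\to e_1(q,\tau)\to\dots\to e_\ell(q,\tau)\to a_*,$$
whose actions alternate between I and II. We take $\ell=4$ for "keep" and $\ell=6$ for "send", and say that $e_\ell(q,\tau)$ *announces* $q^+$. If $(q,\tau)$ halts, the path instead ends at $e_4(q,\tau)$. This *terminal* action announces nothing.

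**Controller Payoffs.** A controller playing $g$ against the other controller's $h$ receives $1$ if $h\to g$, receives $1-1/K$ if $g\to h$, and receives $0$ otherwise. Let $y_c$ be the number of other players at spot $c$. We add two kinds of terms.

- *Guards.* The actions $b_0,b_1,b_2,b_3$ lose $y_3,\ y_0-4,\ y_1,\ y_2$, respectively.
- *Memory.* The action $e_1(q,\tau)$ receives $1/4$ against any action announcing $q$. It receives $-\tau/4$ against $b_*$ and $\tau K^{-5}/4$ against $b_0$.

**Cell Payoffs.** With $y=y_1+y_2+y_3$, the spots $0,1,2,3$ pay
$$0,\qquad f_1-y_1-y_2+\omega y_3,\qquad f_2-y,\qquad f_3-y,$$
where controller I supplies the vector $f$:

| Action of controller I | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|
| $a_0$ | $-3$ | $-3$ | $-1$ |
| $a_1$ | $1+1/\mu$ | $-3$ | $-3$ |
| $a_2$ | $4/3$ | $5/3$ | $-3$ |
| any other | $-3$ | $4/3$ | $5/3$ |

**The Base Game.** Each payoff above is a sum $\sum_hB(g,h)$ over the actions $h$ of the other seven players, with $|B|\le3$. The constant in the guard of $b_1$ is split into seven equal parts. Let $N(g)=1$ for controller actions and $N(g)=6$ for spots, and define
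$$A_0(g,h)=B(g,h)+100\Big(\frac{N(g)}7-\mathbf 1[g\text{ and }h\text{ have the same role}]\Big).$$
Put $G_0=G_{A_0}$, so that $\|G_0\|\le630$. When the roles are filled as intended, the second term adds $100$ to the actions of a player's own role and $0$ to the rest. Actions of a wrong role are then worse by at least $58$. We omit the common $100$ when comparing payoffs.

**Checkpoints.** The *priority* of a cell is its score for spot $1$ minus its score for home. For a pair with members $i,i'$, define $\Delta\in\mathbb R^3$ by
$$\Delta_c=\big(U^i(c)-U^i(0)\big)-\big(U^{i'}(c)-U^{i'}(0)\big),\qquad c=1,2,3.$$

**Definition 3.2 (Ready Scores).** The scores at time $t$ are *ready* for state $q$ and pair $j$ if the following conditions hold.

- **(R1)** All scores have absolute value at most $1000t$.
- **(R2)** The actions $a_0$, $b_0$ and home lead by $t/K^2$ for I, II and every cell, respectively. For I, the gap of $a_1$ is at least $t/K$.
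- **(R3)** For controller I, $U(e_1(q,\tau))-U(e_1(q',\tau))\ge t/K^3$ for all $q'\ne q$ and both $\tau$. Also $U(e_1(q',0))-U(e_1(q',1))\in[t/K,\,t]$ for all $q'$.
- **(R4)** Both priorities in pair $j$ exceed the other four by at least $\kappa t$.

**Lemma 3.4 (Reference Loop).** Suppose the scores at time $1$ are ready for $q$ and $j$. Suppose also that pair $j$ satisfies either $\mu|\Delta_1|\le K$ or $\mu|\Delta_1|\ge K^5$. Set $\tau=0$ in the first case and $\tau=1$ in the second. Then $G_0$ has a pure play with tolerance $0$ on an interval $[1,T]$, with $2\le T\le L$ and the following properties.

1. If $\tau=0$ then $T\le K^{17}$. If $\tau=1$ then $T\le K^{16}\mu|\Delta_1|$, with $\Delta_1$ taken at time $1$.
2. If $(q,\tau)$ halts, the play ends in a strict Nash equilibrium in which II takes a terminal action.
3. Otherwise (R1)–(R3) hold at time $T$ for $q^+$. Both priorities in pair $j$ lie at least $K^{-11}T$ above the other four for "keep", and at least that far below them for "send". All these inequalities hold with slack at least $1$.

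*Proof Sketch.* The controllers walk along their graph and lead pair $j$ through the spots $0\to1\to2\to3\to0$. Spot $1$ is profitable for only two cells, so the other pairs stay home. The second twin leaves home $\mu|\Delta_1|$ later than the first, and this delay tells controller I the bit $\tau$. The length of the private path sets the time spent at spot $3$, which in turn sets the pair's new priority. Appendix B.4 gives the full proof. ∎

**Lemma 3.5 (Perturbed Loop).** There are absolute constants $r,\nu_0,C>0$ such that every symmetric game $G$ with $\|G-G_0\|\le r$ has a $3\times3$ matrix $M_G$ with the following properties.

1. Consider a continuous play of $G$ with tolerance $\nu\le\nu_0$ on $[1,L]$, started as in Lemma 3.4. Then the conclusions of that lemma hold for this play, without the slack. The four cells outside pair $j$ stay home on $[1,T]$. If the step does not halt, pair $j$ satisfies
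$$\|\Delta(T)-M_G\Delta(1)\|\le C\nu.\tag{3.3}$$
2. The matrix $M_G$ has a simple dominant eigenvalue $\lambda_G\in[\mu/2,2\mu]$. With $\Pi=(1,2,2)^\top(1,0,0)$,
$$\|(M_G/\lambda_G)^p-\Pi\|\le1/10\qquad\text{for all }p\ge1.\tag{3.4}$$

The entries of $M_G$ are rational functions of the payoffs. The proof is in Appendix B.5.

**Remark 3.2 (Why the Machine State Is Kept in Scores).** Whenever cells switch spots, the controllers play actions that do not depend on $q$. During these periods the state is held only in the scores of (R3). This is why one matrix $M_G$ serves all pairs, states and instructions.

### 3.4 Turing Completeness on an Open Set

**Theorem 3.1 (Simulation throughout a Ball of Games).** There is an absolute constant $r>0$ with the following property. From a two-counter machine $\mathcal M$ and a rational $\alpha\in(0,1)$, one can compute a rational matrix $A_0$ with entries in $[-90,90]$ and a rational affine map $\xi\mapsto u(\xi)$ from scalars to score profiles.

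Let $G$ be any symmetric game with $\|G-G_{A_0}\|\le r$, and let $w\ge0$ be an integer. Choose $\xi$ and $s$ with
$$|\xi\lambda_G^w-1|\le1/10,\qquad s\ge C_\alpha^{\,w+1},$$
where $C_\alpha$ depends only on $\alpha$. Then every $(\alpha,s)$-greedy play of $G$ with $\|U_0-su(\xi)\|\le s^{1-\alpha}$ behaves as follows.

1. If $\mathcal M$ halts from $(w,0)$, the time averages converge to a strict pure Nash equilibrium that contains a terminal action. Each equilibrium action eventually leads by $\Omega(k)$.
2. Otherwise the time averages do not converge, and no terminal action ever has gap zero.

For $w=0$ we can take $\xi=1$, so the same initial scores work for every game in the ball.

*Proof Sketch.* We show by induction that pair $j$ has $\Delta_1$ within a factor of two of $\lambda_G^{p_j}$. The controllers wait for the slower twin, so the elapsed time follows the largest of these three differences. A record therefore causes a very long delay and any other step a short one, which lets Lemma 3.5 read the correct bit. The errors in (3.3) are summable relative to the stored differences. Appendix B.6 gives the full proof. ∎

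## 4 Standard Learning Algorithms

**Proposition 4.1 (Standard Learners Are Greedy).** Let $\|G\|\le700$ and $\|U_0\|\le1000s$. Suppose each player uses one of the following rules.

- **(a)** Follow-the-regularized-leader:
$$x_k\in\arg\max_x\{\langle x,U_k+H_k\rangle-R(x)/\eta_k\},$$
with a bounded regularizer $R$, bounded predictions $H_k$, and $\eta_k=\Omega((k+1)^{-2/3})$. This includes multiplicative weights, its optimistic version, and fictitious play.
- **(b)** A rule from (a), followed by independent sampling of an action.
- **(c)** EXP3 (Auer et al., 2002), with estimates initialized at $U_0$, exploration rate $\Theta((k+1)^{-1/3})$ and step size $\Theta((k+1)^{-2/3})$.

Then the play is $(1/6,s)$-greedy with probability $1-O(s^{-1/6})$. If all players use (a), it is $(1/6,s)$-greedy for all large $s$. The constants depend only on the rules and the number of actions.

The proof is in Appendix B.7. For the corollaries, fix $\eta>0$ and let all players run multiplicative weights with constant step size $\eta$. Case 1 of Theorem 3.1 then gives convergence of the iterates, and case 2 excludes it.

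**Corollary 4.1 (Robust Instances Are Undecidable).** Given a rational matrix $A_0$ with entries in $[-90,90]$ and rational initial scores, no algorithm distinguishes between these two cases:

- play converges to a strict Nash equilibrium in every symmetric game within distance $r$ of $G_{A_0}$;
- play converges in none of these games.

*Proof.* Apply Theorem 3.1 with $w=0$, $\xi=1$ and $\alpha=1/6$. With $m$ actions we have $\phi_k\le8\ln(m)/\eta$, so a sufficient $s$ is computable. Such an algorithm would decide halting from $(0,0)$. ∎

**Corollary 4.2 (Random Games).** For some $m$, there is a nonempty open set of $m\times m$ matrices $A$ such that learning in $G_A$ simulates a universal machine. A matrix with independent Gaussian entries lies in this set with positive probability.

*Proof.* Take $\mathcal M$ universal, and take all $A$ whose entries differ from those of $A_0$ by less than $r/7$. ∎

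**Remark 4.1 (Self-Play in a Single Matrix Game).** On eight-tuples of actions, define $\mathbf A(\mathbf a,\mathbf b)=\sum_{i\ne j}A_0(a_i,b_j)$. Start multiplicative weights in self-play on $\mathbf A$ from the scores $\sum_iU_0^i(a_i)$. The scores stay additive, so the strategy is the product of our eight strategies. The machine halts exactly when play reaches the open set where terminal actions have total probability above $1/2$ in controller II's coordinate. This answers the discrete-time question of Andrade et al. (2023), in the sense that halting reduces to reachability. We do not claim robustness to arbitrary perturbations of $\mathbf A$.

## 5 Discussion and Conclusion

Universal computation by learning algorithms does not require tuned payoff values. In symmetric games, the interchangeability of the players already provides exact storage and a common unit for counting. The fragility conjectured by Moore therefore fails within this class of systems.

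**Limitations and Future Work.** The radius $r$ is extremely small, and the simulation takes exponentially many rounds in the number of counter-machine steps. It uses prepared initial scores, and a nonzero input is encoded through the game-dependent number $\lambda_G$. Our proof needs the perturbation to be fixed in time and to preserve symmetry. It does not settle Moore's conjecture for general smooth systems. We do not know whether an open set of asymmetric games, or of symmetric two-player games, can be Turing complete.

## Appendix A. Related Work

**Computation by Learning Dynamics.** Andrade et al. (2021) approximate general dynamical systems by replicator dynamics. Andrade et al. (2023) combine their embedding with a vector field of Cardona et al. (2022), and obtain Turing completeness on an invariant submanifold of one game. For multiplicative weights they simulate only bounded computations. Hirota (2026) constructs a fixed integer game whose unique equilibrium has a noncomputable basin probability under continuous-time replicator dynamics. Theorem 3.1 holds in discrete time and allows the payoffs, the initial scores and the algorithms to vary together. Definition 2.2 is a cumulative variant of the mean-based condition of Braverman et al. (2018).

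**Robustness and Decidability.** Errors of fixed size, introduced afresh at every step, often restore decidability (Asarin and Bouajjani, 2001; Braverman et al., 2015). Our payoff perturbation is chosen once, and our tolerance is sublinear, so those results do not apply. Cotler and Rezchikov (2024) prove obstructions to robust universality for several classes of smooth systems. Graça et al. (2008) build analytic systems on unbounded domains that correct bounded errors. We instead work with prescribed learning rules, under which payoff errors grow linearly in time.

**Borrowed Ideas.** Cycles of geometrically growing length go back to Shapley (1964). Encoding counters as powers of a constant is standard for hybrid automata (Henzinger et al., 1998). Symmetry is known to protect invariant subspaces from perturbation (Guckenheimer and Holmes, 1988), and the growth of differences between identical units is central to synchronization theory (Pecora and Carroll, 1998).

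## Appendix B. Proofs of Main Text

### B.1 Proof of Lemma 3.1

In round $k$, move all probability on actions of gap greater than $(k+s)^{1-\beta}$ to an action of gap zero. The moved mass is at most $\phi_k(k+s)^{\beta-1}$. Over the rounds with $2^js\le k+s<2^{j+1}s$, it totals at most
$$(2^{j+1}s)^{2-2\beta}(2^js)^{\beta-1}\le4(2^js)^{1-\beta}.$$
Since $1-\beta\ge1/2$, the mass moved through round $k$ is $O((k+s)^{1-\beta})$.

Use the modified strategies of round $k$ on $[1+k/s,\,1+(k+1)/s)$, and integrate from $u$. By multilinearity, the resulting scores differ from $U_k/s$ by
$$O\big((k+s)^{1-\beta}/s\big)=O(s^{-\beta}t^{1-\beta}).$$
This bound also absorbs the initial error and the change within one round. Every action in use thus has gap $O(s^{-\beta}t^{1-\beta})$ in the new scores. The moved mass is $o(k)$, which gives the claim about averages. ∎

### B.2 Proof of Lemma 3.2

By symmetry, assume $D^1(\theta)\ge D^2(\theta)$. Both twins play $g$ until $t_0=\sigma_1-\nu/v_g$, when $D^1$ reaches $-\nu$. Each $D^i$ always increases at rate at least $\rho$. Hence twin 1 plays $h$ after $t_0+2\nu/\rho$. For $t\ge t_0$, it follows that
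$$D^2(t)=D^2(t_0)+v_h(t-t_0)+O_\rho(\nu)=v_h(t-\sigma_2)+O_\rho(\nu).$$
This locates the switch of twin 2.

The derivative of $U^1-U^2$ is $(x^1(h)-x^2(h))(F_g-F_h)$. Once both switches are complete, the scalar factor has integral $\sigma_2-\sigma_1+O_\rho(\nu)$. This gives (3.2). ∎

### B.3 Proof of Lemma 3.3

Group the steps into *sweeps*, each of which serves registers $0,1,2$ in order. Between sweeps, counter $j\in\{1,2\}$ is $z_j=p_0-p_j$. An idle sweep increments every register twice. To increment $z_j$, we modify an idle sweep so that register $j$ is incremented once.

To test $z_j$, we increment register $j$ three times. When both counters are nonnegative, the third increment is a record exactly when $z_j$ was zero. If it is not a record, we have performed the required decrement. If it is, then $z_j=-1$, and the next non-idle sweep restores $z_j=0$. We insert $\lceil1/\beta\rceil$ idle sweeps after every non-idle sweep. A finite control carries this out, which proves property 1.

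Counters are always at least $-1$, so the second increment of register $0$ in each sweep is a record. A sweep has at most seven steps, so any 14 consecutive steps contain a whole sweep. This proves property 2.

After $R$ sweeps we have $p_0=2R$ and $z_j\le w+1+\beta R$. During the next sweep, $2R\le P\le2R+3$. This proves property 3. ∎

### B.4 Proof of Lemma 3.4

In this proof, the constants in $O,\Omega,\Theta$ are independent of $K$ and of the machine. Payoffs are bounded by $630$, so (R1) holds at all times and every gap is at most $2000t$.

While a player uses an action of gap zero, the gap of another action decreases only if that action is a strictly better reply. We list these replies and let a player switch when one of them reaches gap zero. A *move* is one controller's switch or the two switches of the twins. It includes the waiting time since the previous move.

**Step 1: Replies of the cells.**

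- *Under $a_1$.* Spot $1$ pays $1+1/\mu$, $1/\mu$ or $-1+1/\mu$ when zero, one or two other cells occupy it. Spots $2$ and $3$ are worse than home. Cells at home have identical payoffs, so by (R4) the members of pair $j$ leave first. The second leaves $\mu|\Delta_1|$ after the first. For the other four cells, spot $1$ keeps gap at least $\kappa$ and then ceases to be a better reply.
- *Under $a_2$.* For either twin, the spots pay $(0,\frac13,\frac23,-4)$. For the other cells they pay $(0,-\frac23,-\frac13,-5)$. The twins move to spot $2$.
- *Under $a_3$, the private actions and $a_*$.* Spots $2,3$ pay $\frac13,\frac23$ to the twins and $-\frac23,-\frac13$ to the other cells. Spot $1$ pays less than $-2$. The twins move to spot $3$ and stay there.
- *Under $a_0$.* Home is best for all cells. For a twin, spot $3$ pays $-2$ or $-1$, and spots $1,2$ pay less. The twins return home.

**Step 2: Replies of the controllers.** Suppose the controllers play $g$ and $h$, with $g\to h$. The owner of $h$ receives $1$ and has no better reply. The owner of $g$ receives $1-1/K$, and only successors of $h$ can be better.

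The memory terms do not affect this comparison. They have size at most $1/4$ and apply only to actions that otherwise receive $0$. The guard of a played action is zero. The guard of $b_c$ is at least $1$ from the adoption of $a_c$ until both twins reach spot $c$, and it then vanishes.

The controllers therefore advance alternately along the graph. After each $a_c$, they wait for the cell move to spot $c$. During a controller move, the target action gains at rate $1/K$.

**Step 3: Durations.** By (R2), the first move, to $a_1$, lasts between $1$ and $2000K$. It thus occupies at least half of the time from $0$ to its end.

Consider a later controller move that starts at time $t$. During the preceding controller move, the present mover received $1$ and its target received at most $1/4$. During any intervening cell move, the guard made the target lose at rate at least $1-1/K$. By induction these periods together last at least $t/2$. The target's gap is thus between $3t/8$ and $2000t$, and the move multiplies time by $\Theta(K)$.

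A cell move other than the departure from home multiplies time by $O(1)$, since its rates are at least $1/3$. Let $t_{\rm out}$, $t_3$ and $t_{\rm in}$ be the ends of the moves to spots $1$, $3$ and $0$. Let $t_b$ be the time at which II returns to $b_0$, and put $T=\sqrt K\,t_b$. Counting controller moves gives
$$\begin{aligned}
t_{\rm out}&=O(K)+\mu|\Delta_1|, & t_3&=\Theta(K^4t_{\rm out}),\\
t_{\rm in}&=\Theta(K^{\ell+4}t_3), & T&=\Theta(K^{3/2}t_{\rm in}).
\end{aligned}\tag{B.1}$$
Also $t_{\rm out}\ge\max\{2,\mu|\Delta_1|\}$. Hence $T=\Theta(K^{\ell+19/2}t_{\rm out})$, which proves property 1. Since $|\Delta_1|\le4000$ at time $1$, we get $T\le L$.

**Step 4: The branch.** Consider $U(e_1(q',0))-U(e_1(q',1))$, which starts in $[1/K,1]$. Before the branch, II plays $b_0$ for time $\Theta(Kt_{\rm out})$. The difference therefore falls by $\Theta(K^{-4}t_{\rm out})$.

If $\tau=0$, the fall is $O(K^{-3})$, and the difference stays above $1/(2K)$. If $\tau=1$, the fall is $\Omega(K)$, and the difference drops below $-1$. The differences between states in (R3) have not changed. Thus $e_1(q,\tau)$ is ahead of all other successors of $b_3$ by at least $K^{-3}$. They all receive $1$ against $b_3$, so $e_1(q,\tau)$ is selected.

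If $(q,\tau)$ halts, the controllers stop at $(e_3,e_4)$ with the twins at spot $3$. Every deviation then loses at least $1/K$. In this case we take $T$ to be twice the time of the last switch. This proves property 2, and the upper bounds on $T$ still hold.

**Step 5: The next checkpoint.** At time $T$ all scores are at most $700T$ in absolute value, which gives (R1).

On $[t_b,T]$, every unplayed action except I's action $a_1$ loses at rate at least $1/K$. The gap of $a_1$ at time $T$ is at least $3t_b/8-T/K\ge2T/K$. This gives (R2).

The announcing action is played for time $\Theta(K^{-5/2}T)$, which gives the first part of (R3) for $q^+$. The action $b_*$ is played for time $\Theta(K^{-1/2}T)$. The differences in the second part of (R3) are therefore $\Theta(K^{-1/2}T)-O(K^{-5}T)$, as required.

Relative to a cell at home, a twin gains priority at rate $1$ at spots $1,2$ and loses it at rate $\omega$ at spot $3$. Its net gain is
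$$\Theta(t_3)-\omega\,\Theta(t_{\rm in})=\Theta(t_3)-\Theta(K^{\ell-5}t_3).$$
This is $+\Theta(K^{-19/2}T)$ for $\ell=4$ and $-\Theta(K^{-21/2}T)$ for $\ell=6$. The initial priority differences are $O(1)$. Since $T\ge K^{13}$, all required inequalities hold with slack at least $1$. This proves property 3.

**Step 6: Uniform margins.** We record one more property for use in Appendix B.5.

> **(M)** There is $c_0>0$, depending only on $K$, and a division of $[1,T]$ into at most 20 pieces, each containing the switches of one move. On a piece, every unplayed action has gap at least $c_0$, except for the old and new actions of the movers. At the endpoints there are no exceptions.

There are at most 20 moves, and consecutive moves have different movers. At the start of a move, suppose that all unplayed actions other than those just abandoned have gap at least $c$. Initially this holds with $c=K^{-2}$.

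The first switch takes time at least $c/2$, because targets gain at rate at most $2$. Meanwhile the just-abandoned actions fall behind at rate at least $1/\mu$. The only better replies that are not adopted are spot $1$ for the four waiting cells and the rejected successors of $b_3$. By Steps 1 and 4, their gaps stay at least $\kappa$. The hypothesis therefore holds at the next move with $\min\{c/(2\mu),\kappa\}$ in place of $c$.

For each move after the first, cut halfway between its start and its first switch. These cuts give (M). ∎

### B.5 Proof of Lemma 3.5

Constants may now depend on the absolute constant $K$.

**Step 1: Tracking.** Let $\hat U$ be the reference play from the same initial scores, and let $E(t)=\max_i\|U^i(t)-\hat U^i(t)\|$. Fix a piece from (M), starting at time $\theta$.

As long as $2E+\nu<c_0$, every non-mover plays its reference action, and the movers use only their old and new actions. The rates at which targets gain differ from their reference values by at most $2r$. For small $r$ they lie in $[1/(2\mu),3]$.

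A moving controller's score difference has constant slope, so its switch occurs within $O(E(\theta)+r+\nu)$ of the reference time. For twins, Lemma 3.2 gives the same bound. Indeed, (3.1) is Lipschitz in the scores and rates on the bounded ranges in question. Consequently
$$E(t)\le C_1\big(E(\theta)+r+\nu\big)$$
on the piece, up to the first time at which $2E+\nu=c_0$.

We have $E(1)=0$ and at most 20 pieces. For small $r$ and $\nu_0$, induction shows that such a time never occurs and that $E=O(r+\nu)$ on $[1,T]$. The strategies agree with the reference outside a set of times of measure $O(r+\nu)$. We take $r$ and $\nu_0$ so small that $E<\min\{c_0/4,1/4\}$. The slack in Lemma 3.4 then preserves its conclusions, and the four waiting cells stay home.

**Step 2: The loop matrix.** Outside the four pieces that contain cell moves, the twins play the same pure action, so $\Delta$ is constant. On those four pieces, the other cells are home and the controllers play
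$$(a_1,b_0),\qquad(a_2,b_1),\qquad(a_3,b_2),\qquad(a_0,b_*).$$
These profiles do not depend on $q$, $\tau$ or $j$.

Set $\Delta_0=0$. By (3.2), a move from spot $g$ to spot $h$ acts as
$$\Delta\mapsto\Delta+\frac{\Delta_h-\Delta_g}{v_h}\,d+O(\nu),\qquad d_c=(F_g-F_h)(c)-(F_g-F_h)(0).$$
Define $M_G$ as the composition of these four linear maps. This proves (3.3).

**Step 3: Its spectrum.** In $G_0$, the coefficients are as follows.

| Move | $v_h$ | $d$ |
|---|---|---|
| $0\to1$ | $1/\mu$ | $(1,1,1)$ |
| $1\to2$ | $1/3$ | $(0,0,0)$ |
| $2\to3$ | $1/3$ | $(-1-\omega,0,0)$ |
| $3\to0$ | $1$ | $(\omega,-1,-1)$ |

The first map sends $\Delta$ to $\Delta+\mu\Delta_1(1,1,1)$. The composition of the other three has norm bounded independently of $K$, and it sends $(1,1,1)$ to $(1-\omega,2,2)$. Hence $M_{G_0}/\mu\to\Pi$ as $K\to\infty$.

Choosing $K$ large and then $r$ small makes $M_G/\mu$ as close as we wish to the rank-one projection $\Pi$. It then has a simple real eigenvalue near $1$, whose spectral projection is near $\Pi$, and its complementary part has small norm. This gives (3.4). ∎

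### B.6 Proof of Theorem 3.1

Apply Lemma 3.3 with $\beta=\alpha/2$, and build $A_0$ as in Section 3.3. Write $\lambda=\lambda_G$, and let $q_0$ be the initial state.

**Step 1: Initial scores.** In $u(\xi)$, every score is $-1$ except for the following.

- The scores of $a_0$ for I, of $b_0$ for II, and of home for each cell are $0$.
- Controller I's score for $e_1(q,\tau)$ is $-2+\mathbf 1[q=q_0]-\tau$.
- In pair $j$, the two scores for spot $1$ are $-3j-3+\xi_j$ and $-3j-3$, where $(\xi_0,\xi_1,\xi_2)=(1,\xi,1)$.

These scores are ready for $q_0$ and pair $0$ at time $1$. Pass to the continuous play of Lemma 3.1.

**Step 2: The invariant.** Let $p_j$ denote the registers after $n$ machine steps, and put $P=\max_jp_j$ and $Z_n=\lambda^P$. We construct times $1=T_0<T_1<\cdots$ such that, at $T_n$:

- **(i)** the scores are ready for the current state and front pair;
- **(ii)** every pair $j$ has $\Delta_1\in[\lambda^{p_j}/2,\,2\lambda^{p_j}]$;
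- **(iii)** $T_n\le K^{17(d+1)}Z_n$, where $d\le13$ counts the steps since the last record, or since the start if there has been none.

These statements hold for $n=0$. Assume that they hold through $n$.

**Step 3: Reading the bit.** By (R1) and (ii), $Z_n\le8000T_n$. If the next step is not a record, the front register is at most $P-1$. Its pair then satisfies
$$\mu\Delta_1\le2\mu Z_n/\lambda\le4Z_n\le KT_n.$$
If the next step is a record, (iii) gives
$$\mu\Delta_1\ge\mu Z_n/2\ge\mu K^{-238}T_n/2\ge K^5T_n.$$

Divide time and scores by $T_n$. The tolerance on $[1,L]$ becomes at most $\epsilon LT_n^{-\beta}$, which is below $\nu_0$ for large $s$. Lemma 3.5 therefore performs the correct machine step. Set $T_{n+1}=T_nT$, and assume for now that the step does not halt.

A non-record multiplies time by at most $K^{17}$. After a record,
$$T_{n+1}\le2K^{16}\mu Z_n\le K^{17}Z_{n+1}.$$
This preserves (iii).

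**Step 4: The queue.** Lemma 3.5 gives (R1)–(R3). For (R4), consider two pairs and the last step that served either of them. At the end of that step, at some time $T'$, their priorities were in queue order and separated by at least $K^{-11}T'$. If there is no such step, the same holds with $T'=1$.

Since then, all four cells have stayed home, so their score differences are unchanged. By Lemma 3.3, at most 14 steps have elapsed, and so $T_{n+1}\le L^{14}T'$. This gives (R4) and preserves (i).

**Step 5: The stored integers.** The vector $\Delta$ of a waiting pair is exactly constant. By (3.3) and (iii), that of the served pair becomes $M_G\Delta+\zeta_n$, where
$$\|\zeta_n\|=O(\epsilon T_n^{1-\beta})=O(\epsilon Z_n^{1-\beta}).$$
Lemma 3.3 gives $P\ge\lfloor n/14\rfloor$ and bounds $P-p_j$. Hence, for every $j$,
$$\lambda^{-p_j}\|\zeta_n\|=O\big(\epsilon\,\lambda^{w+4}\,\lambda^{-\beta\lfloor n/14\rfloor/2}\big).$$
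The sum of these bounds over all $n$ is $O_\beta(\epsilon\lambda^w)$. Since $\epsilon=O(s^{-\beta})$ and $\lambda\le2\mu$, the sum is at most $1/12$ once $s\ge C_\alpha^{\,w+1}$.

Now expand the recursion for $\lambda^{-p_j}\Delta$. Its initial value is $(\xi',0,0)$ with $\xi'\in[0.9,1.1]$. By (3.4), this value contributes between $0.81$ and $1.21$ to the first coordinate. All powers of $M_G/\lambda$ have norm at most $3$, so the errors contribute at most $1/4$ in absolute value. This preserves (ii) and completes the induction.

**Step 6: The outcome.** Suppose the machine halts. The last loop ends at a strict equilibrium whose actions lead by at least $c_0T_n/2\ge c_0T_{n+1}/(2L)$. While this profile is played, the leads grow at rate at least $1/(2K)$. The tolerance is at most $\epsilon t$, so for small $\epsilon$ the profile is played forever. Lemma 3.1 transfers the linear leads and the limiting averages to the discrete play.

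Suppose the machine does not halt. Then $T_n\to\infty$. In each reference loop, II spends a $1-O(1/K)$ fraction of $[0,t_b]$ on $b_*$, and at least a $1-K^{-1/2}$ fraction of $[0,T]$ on $b_0$. Here the rescaled interval $[0,1]$ contains all earlier history. By Step 1 of Appendix B.5 and Lemma 3.1, the empirical frequencies of $b_*$ and of $b_0$ each exceed $3/4$ infinitely often. The averages therefore do not converge.

Finally, (M) and the tracking bound give every terminal action a gap of at least $c_0t/(2L)$ at all times. The rescaled discrete scores differ by at most $\epsilon t$, so their gaps are positive as well. ∎

### B.7 Proof of Proposition 4.1

Under (a), compare $x_k$ with an action of gap zero. The average gap of $x_k$ is at most
$$(\sup R-\inf R)/\eta_k+2\|H_k\|=O((k+1)^{2/3}).$$
Under (b), the same bound holds in expectation.

Under (c), the estimation error is a martingale whose increment in round $l$ has variance $O((l+1)^{1/3})$. Its expected norm at round $k$ is thus $O((k+1)^{2/3})$. Regularization contributes the same order to the expected gap. Exploration contributes $O((k+1)^{-1/3}(k+s))$.

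In all cases $\mathbb E\sum_{l<k}\phi_l=O((k+s)^{5/3})$, and this holds deterministically if all players use (a). Apply Markov's inequality at $k+s=2^{j+1}s$ with threshold $(2^js)^{11/6}$. The failure probabilities sum over $j\ge0$ to $O(s^{-1/6})$. Monotonicity of the partial sums covers the remaining $k$. ∎
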